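# A Short Proof of the Relative Efficiency Comparison between GCM and LOCO

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Generalized Covariance Measure (GCM) and Leave-One-Covariate-Out (LOCO) estimation are two model-agnostic ways of deciding whether a feature matters. Zheng and Raskutti compared their efficiency in linear, additive and single index models. We derive this comparison from one second-moment identity. Their linear and additive theorems follow at full strength in a few lines. The argument also shows that their correlation condition is necessary as well as sufficient, and that additivity is not needed. For single index models, we obtain their expansions by integrating the second derivative of the link twice, with no Taylor series. The final inequality of their single index theorem is false as stated, even for the sigmoid link. We give a counterexample and prove a corrected inequality.

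## 1 Introduction

Feature selection with a black-box predictor calls for an importance statistic that does not depend on the form of the predictor. GCM [4] averages a product of residuals, while LOCO [1] averages the loss incurred by leaving a feature out. The two have different scales, so Zheng and Raskutti [8] compare them through the ratio of standard deviation to mean.

Consider the regression model

$$
Y=f(X)+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad E(\epsilon^2\mid X)=\sigma^2\in(0,\infty),
$$

which includes the independent noise of [8]. The central result of that paper, Theorem 4, states that GCM is the more efficient statistic when $f$ is additive and a correlation condition (A) holds. Its Theorems 3 and 5 treat linear and single index models.

Our proof rests on two observations. First, both statistics average a variable of the form $W(D+c\epsilon)$, with the same signal $D$, so a single calculation gives every mean and variance. Second, condition (A) compares the *uncentered* second moments of these two variables, and centering subtracts the same number from both sides.

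Section 2 sets up the statistics, Section 3 states the results, and Section 4 concludes. The moment identity is in Appendix A and the proofs are in Appendix B.

### 1.1 Related work

The only earlier proof of the comparison that we know is in [8], to which the efficiency criterion, condition (A) and the variability formulas are due. That proof computes means and variances for each statistic in each model, and then manipulates a ratio of variances for each model. In the single index case it also bounds two infinite series, using tail probabilities and Gamma-function moment estimates. Its linear and additive cases are already elementary. There our saving is to merge the calculations and dispense with the ratio. In the single index case we use a different argument.

**Residual products.** The expression $D^2+2D\epsilon$ for the difference of losses is not new. It is used in [8], and after centering it is the influence function of Williamson et al. [6]; see also [7]. Multiplying the residual of $Y$ by a general weight is the starting point of the Projected Covariance Measure of Lundborg et al. [2], and our weight $W$ follows that viewpoint. The appearance of a squared correlation in a relative efficiency is classical [5]. Raskutti, Sankaran and Ye [3] discuss the different null hypotheses that GCM and LOCO target. Our proofs do not invoke any result of these papers or of [8].

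### 1.2 Our contributions

- We prove Theorems 3 and 4 of [8] from one identity. The latter becomes an equivalence, valid for every regression function, including those with interactions.
- We prove the expansions in Theorem 5 of [8] under fewer assumptions, with an explicit error rate and no exceptional event.
- We show that the last assertion of that theorem is false. We prove that it holds if the link has nonzero limiting slope or the squared residual correlation is at least $1/4$, and that $1/4$ cannot be lowered.

We do not treat the extension in [8] to dropout and Lazy-VI.

## 2 Feature selection method comparison

Fix a feature $j$, let $X_{-j}$ denote the other features, and assume that $X_j$ and $f(X)$ are integrable. Put

$$
U=X_j-E(X_j\mid X_{-j}),\qquad D=f(X)-E(f(X)\mid X_{-j}),\qquad \rho=\operatorname{Corr}(U,D).
$$

Both residuals have mean zero, and $U$ is the variable $\tilde X_j$ of [8]. We assume that $E(U^2)$ and $E(D^2)$ are positive, and that $E(U^2)$, $E(U^2D^2)$ and $E(D^4)$ are finite. These conditions are implicit in [8], whose formulas require them.

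### 2.1 Asymptotic relative efficiency and relative variability

Each statistic $\hat\psi$ is an average, over $n$ independent observations, of a *score* $S$. As in [8, Appendix B], its mean and variance are taken to be $ES$ and $\operatorname{Var}(S)/n$, with $S$ evaluated at the true regression functions. Its *relative variability* is

$$
\operatorname{RV}(\hat\psi)=\frac{\operatorname{sd}(\hat\psi)}{|E\hat\psi|}=\frac{\sqrt{\operatorname{Var}(S)}}{\sqrt n\,|ES|}.
$$

If $G$ and $L$ are the scores of GCM and LOCO, the *asymptotic relative efficiency* (ARE) is

$$
e_j=\frac{\operatorname{RV}^2(\hat\psi_j^{(loco)})}{\operatorname{RV}^2(\hat\psi_j^{(gcm)})}
=\frac{(EG)^2\operatorname{Var}(L)}{(EL)^2\operatorname{Var}(G)}. \tag{2.1}
$$

The last expression also covers the case $EG=0$. Values above one favor GCM.

### 2.2 Generalized Covariance Measure

GCM multiplies the residuals of $X_j$ and $Y$ given $X_{-j}$. Since $Y-E(Y\mid X_{-j})=D+\epsilon$, its score is

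$$
G=U(D+\epsilon).
$$

### 2.3 Leave-one-covariate-out

LOCO subtracts the squared error of the full regression from that of the reduced regression. Its score is

$$
L=(D+\epsilon)^2-\epsilon^2=D(D+2\epsilon).
$$

Thus LOCO differs from GCM by using the weight $D$ in place of $U$ and by doubling the noise.

## 3 Main results: ARE comparison

### 3.1 Linear Model

**Theorem 1** ([8, Theorem 3]). *Let $f(X)=X^T\beta$ with $\beta_j\ne0$. Then*

$$
\operatorname{RV}(\hat\psi_j^{(gcm)})=\frac{\sqrt{\operatorname{Var}(U^2)+\sigma^2E(U^2)/\beta_j^2}}{\sqrt n\,E(U^2)},\qquad
\operatorname{RV}(\hat\psi_j^{(loco)})=\frac{\sqrt{\operatorname{Var}(U^2)+4\sigma^2E(U^2)/\beta_j^2}}{\sqrt n\,E(U^2)},
$$

*and hence $e_j>1$.*

Here the two weights are proportional, so the doubled noise is the only difference between the methods.

### 3.2 Non-linear Additive Model

If $f(X)=f_{0,-j}(X_{-j})+f_{0,j}(X_j)$, the first summand cancels from $D$. This leaves $D=f_{0,j}(X_j)-E(f_{0,j}(X_j)\mid X_{-j})$, the variable $\tilde f_{0,j}(X_j)$ of [8]. The condition imposed there reads as follows.

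**Assumption (A).**

$$
\rho^2>\frac{E(U^2D^2)\,E(D^2)/E(U^2)+\sigma^2E(D^2)}{E(D^4)+4\sigma^2E(D^2)}.
$$

**Theorem 2** (contains [8, Theorem 4]). *For every regression function $f$, additive or not,*

$$
\operatorname{RV}(\hat\psi_j^{(gcm)})=\frac{\sqrt{\operatorname{Var}(UD)+\sigma^2E(U^2)}}{\sqrt n\,|E(UD)|},\qquad
\operatorname{RV}(\hat\psi_j^{(loco)})=\frac{\sqrt{\operatorname{Var}(D^2)+4\sigma^2E(D^2)}}{\sqrt n\,E(D^2)}.
$$

*Moreover, $e_j>1$ if and only if (A) holds.*

The theorem and its proof also apply when $\sigma=0$, if $e_j>1$ is read as saying that the numerator of (2.1) exceeds the denominator.

**Example 3.1.** Let $f(X)=X_1(\theta+X_2)$ with independent standard normal features. Take $j=1$ and write $t=\theta^2$. Then $U=X_1$ and $D=f(X)$, so

$$
E(UD)=\theta,\quad E(D^2)=t+1,\quad E(U^2D^2)=3(t+1),\quad E(D^4)=3(t^2+6t+3).
$$

Condition (A) becomes $3(3t^2-1)+\sigma^2(t+1)(3t-1)>0$. Despite the interaction, GCM is more efficient at every noise level if $t>1/\sqrt3$. It is never more efficient if $t\le1/3$.

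### 3.3 Single Index Model

Let $f(X)=\eta(Z)$ with $Z=X^T\beta$ and $\beta_j\neq0$, and put $m=E(Z\mid X_{-j})$. We keep only the following parts of assumptions (B1)–(B4) of [8].

**Assumption (B1′).** The link is twice differentiable, and $|\eta''(t)|\le Ba^{-t}$ for all $t$, where $a>1$.

**Assumption (B2).** For all unit vectors $u$ and all $t>0$, $P(|u^T(X-EX)|>t)\le2\exp(-t^2/(2\tau^2))$.

**Assumption (B4′).** Almost surely, $m\ge T$, where $T\ge0$.

We have dropped monotonicity, the bounds on higher derivatives, and assumption (B3) that $Z$ has a bounded density. The number $T$ stands for the threshold $C\max\{\delta^{-1/2},K^{1/2}\}$ in (B4). Population moments do not depend on $n$, so the $o(1)$ terms in [8, Theorem 5] must be understood as $T\to\infty$. This is how the proof there makes its remainders small. Below, implied constants depend only on $\eta,B,a,\beta,\sigma$ and $\tau$.

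**Theorem 3.** *Under (B1′), (B2) and (B4′), the limit $\kappa=\lim_{t\to\infty}\eta'(t)$ exists, and the following hold.*

*(i) Almost surely, with $\eta'=\eta'(m)$,*

$$
\begin{aligned}
EG&=\beta_j\eta'E(U^2)+O(a^{-T}), &
\operatorname{Var}(G)&=\beta_j^2\eta'^2\operatorname{Var}(U^2)+\sigma^2E(U^2)+O(a^{-T}),\\
EL&=\beta_j^2\eta'^2E(U^2)+O(a^{-T}), &
\operatorname{Var}(L)&=\beta_j^4\eta'^4\operatorname{Var}(U^2)+4\sigma^2\beta_j^2\eta'^2E(U^2)+O(a^{-T}).
\end{aligned}
$$

*The same formulas hold with $\kappa$ in place of $\eta'$.*

*(ii) Suppose also that $E(U^2)\ge v$ for a fixed $v>0$. If $\kappa\ne0$, then $e_j>1$ for all sufficiently large $T$. If $\kappa=0$, then*

$$
e_j\ge\frac{4\rho^2}{1+O(a^{-2T})/v}.
$$

*In particular, if $\kappa\neq0$ or $\rho^2\ge1/4$, then for every $\epsilon'>0$ we have $e_j>1-\epsilon'$ once $T$ is large enough.*

Dividing standard deviations by means in (i) gives the two displayed formulas of [8, Theorem 5]. That theorem goes on to assert that $e_j>1-\epsilon'$ with probability at least $1-\delta$, with no condition on $\kappa$ or $\rho$. This assertion is false.

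**Proposition 4.** *Let $X_1\sim N(0,s^2)$ and $X_2=T+V$, where $V$ is uniform on $[0,1]$ and independent of $X_1$. Take $\beta=(1,1)^T$ and $j=1$. Let $\eta(t)$ be either $-\exp(-t)$ or the sigmoid $1/(1+\exp(-t))$. Then (B1)–(B4) of [8] hold with threshold $T$, with the constants in (B1)–(B3) independent of $T$, and*

$$
\lim_{T\to\infty}e_1=\lim_{T\to\infty}4\rho^2=8\tanh(1/2)\,\frac{s^2}{\exp(s^2)-1}.
$$

*For $s=2$ this limit is less than $0.28$.*

**Remark 1.**

- The number $e_1$ is not random, so the qualification "with probability at least $1-\delta$" does not rescue the assertion. It fails both for a fixed large threshold and in the limit.
- The proof in [8] replaces a ratio $(x+o(1))/(y+o(1))$ by $(x/y)(1+o(1))$. This step is not valid when $x$ and $y$ tend to zero, as they do when $\kappa=0$.
- As $s$ varies, the limit of $\rho^2$ takes every value in $(0,1/4)$. The constant $1/4$ in Theorem 3 is therefore sharp.

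## 4 Conclusion

GCM and LOCO are two instances of the score $W(D+c\epsilon)$, and condition (A) says exactly that GCM has the smaller ratio of second moment to squared mean. The regression model enters only through $D$. In a linear model $D$ is proportional to $U$, and in a single index model with nonzero limiting slope it is nearly so. In both cases GCM is more efficient. For a saturating link this proportionality can fail, and LOCO can be more efficient.

## Appendix A. Mean and variance for test statistics

Let $c$ be a constant and let $W$ be a function of $X$ with $W,WD\in L^2$. Given $X$, the variable $D+c\epsilon$ has mean $D$ and second moment $D^2+c^2\sigma^2$. Hence $S=W(D+c\epsilon)$ satisfies

$$
ES=E(WD),\qquad E(S^2)=E(W^2D^2)+c^2\sigma^2E(W^2), \tag{$*$}
$$

and so $\operatorname{Var}(S)=\operatorname{Var}(WD)+c^2\sigma^2E(W^2)$. The score $G$ is the case $(W,c)=(U,1)$, and $L$ is the case $(W,c)=(D,2)$.

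## Appendix B. Proofs of Theorems

### B.1 Proof of Theorems 1 and 2

The two formulas of Theorem 2 are the two cases of $(*)$. Setting $D=\beta_jU$ in them gives the formulas of Theorem 1, where $e_j>1$ because $4\sigma^2>\sigma^2$.

By $(*)$, condition (A) reads

$$
\frac{(EG)^2}{E(U^2)\,EL}>\frac{EL\cdot E(G^2)}{E(U^2)\,E(L^2)},
\qquad\text{that is,}\qquad (EG)^2E(L^2)>(EL)^2E(G^2).
$$

Subtracting $(EG)^2(EL)^2$ from both sides gives the equivalent inequality $(EG)^2\operatorname{Var}(L)>(EL)^2\operatorname{Var}(G)$, which is $e_j>1$. ∎

### B.2 Proof of Theorem 3

Integrating (B1′) twice from $+\infty$ shows that $\eta$ has an asymptote:

$$
\eta(t)=\kappa t+b+r(t),\qquad |r'(t)|\le\frac{Ba^{-t}}{\log a},\qquad |r(t)|\le\frac{Ba^{-t}}{(\log a)^2}.
$$

Since $Z-m=\beta_jU$, we have $D-\kappa\beta_jU=r(Z)-E(r(Z)\mid X_{-j})$.

Write $\|\cdot\|_4$ for the $L^4$ norm. Integrating the tail bound (B2) shows that $\|X_j-EX_j\|_4$ and $\|a^{-(Z-EZ)}\|_4$ are $O(1)$. Conditional expectation is a contraction in $L^4$, and $EZ=Em\ge T$. Therefore

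$$
\|U\|_4=O(1),\qquad \|D-\kappa\beta_jU\|_4\le2\|r(Z)\|_4=O(a^{-T}). \tag{B.1}
$$

(i) By (B.1) and Hölder's inequality, replacing $D$ by $\kappa\beta_jU$, one factor at a time, changes each of $E(UD)$, $E(D^2)$, $E(U^2D^2)$ and $E(D^4)$ by $O(a^{-T})$. Thus $(*)$ gives the four formulas with $\kappa$ in place of $\eta'$. They also hold with $\eta'(m)$, because $\eta'(m)-\kappa=r'(m)=O(a^{-T})$ almost surely.

(ii) By (i), the numerator of (2.1) minus its denominator equals

$$
3\sigma^2(\kappa\beta_j)^4\{E(U^2)\}^3+O(a^{-T}).
$$

If $\kappa\ne0$ and $E(U^2)\ge v$, this is positive for large $T$.

For the remaining case, use $(*)$ to write (2.1) as

$$
e_j=\rho^2\,\frac{4\sigma^2+\operatorname{Var}(D^2)/E(D^2)}{\sigma^2+\operatorname{Var}(UD)/E(U^2)}. \tag{B.2}
$$

If $\kappa=0$, then (B.1) gives $\operatorname{Var}(UD)\le\|U\|_4^2\|D\|_4^2=O(a^{-2T})$. The stated bound follows on dropping the nonnegative term $\operatorname{Var}(D^2)/E(D^2)$. ∎

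### B.3 Proof of Proposition 4

We first check the assumptions of [8].

- **(B1).** Both links are smooth and increasing, and $|\eta^{(k)}(t)|\le C_k\exp(-t)$ for every $k\ge1$. For the first link, $C_k=1$. For the sigmoid, each derivative is $1-\eta$ times a polynomial in $\eta$, and $0<1-\eta(t)\le\exp(-t)$.
- **(B2).** The centered vector $(X_1,V-\tfrac12)$ is sub-Gaussian, and its law does not depend on $T$.
- **(B3).** The density of $Z$ is at most one, since it is a convolution with the density of $V$.
- **(B4).** We have $m=T+V\ge T$.

Put $Z_0=X_1+V$. For the first link, $\exp(T)\eta(Z)=-\exp(-Z_0)$. For the sigmoid, dominated convergence gives

$$
\exp(T)\{\eta(Z)-1\}=-\frac1{\exp(-T)+\exp(Z_0)}\longrightarrow-\exp(-Z_0)\quad\text{in }L^4.
$$

Adding a constant to $\eta$ does not change $D$. So for both links $U=X_1$ and

$$
\exp(T)D\longrightarrow D_0:=\exp(-V)\{\exp(s^2/2)-\exp(-X_1)\}\quad\text{in }L^4.
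$$

It follows that $\rho\to\rho_0:=\operatorname{Corr}(X_1,D_0)$, and that both $\operatorname{Var}(D^2)/E(D^2)$ and $\operatorname{Var}(UD)/E(U^2)$ tend to zero. By (B.2), $e_1\to4\rho_0^2$.

Finally, the normal moment generating function gives

$$
E(X_1D_0)=s^2\exp(s^2/2)\,E\exp(-V),\qquad E(D_0^2)=\exp(s^2)\{\exp(s^2)-1\}\,E\exp(-2V).
$$

Since $\{E\exp(-V)\}^2/E\exp(-2V)=2\tanh(1/2)$, we obtain $\rho_0^2=2\tanh(1/2)\,s^2/\{\exp(s^2)-1\}$. ∎
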